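# Exact Regret of Online Minimax Learning for Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Nash equilibrium policy protects a player once it has been learned, but the player is exposed while learning. We determine how much reward must be lost in an unknown two-player zero-sum Markov game (TZMG) when the opponent knows the game and adapts to the learner. On every finite transition graph, and for almost all outcome probabilities, the optimal coefficient of $\log T$ in the regret is a sum of two explicit constants. The first is the largest information bonus that the opponent can neutralize in an auxiliary Markov game. The second is a sum of positive eigenvalues and measures the cost of learning how to randomize. The contributions are 1) an opponent that imposes both costs at once, by hiding information off the equilibrium path and releasing it slowly on the path, and 2) an online algorithm that pays no more against any opponent.**

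***Index Terms*— Asymptotic efficiency, exploration, Markov game, Nash equilibrium, online learning, regret, zero sum.**

## I. Introduction

A two-player zero-sum Markov game (TZMG) describes two agents with opposite interests who act simultaneously on a common state [1]. Minimax-Q learning [2] finds its Nash equilibrium from observed play. Zhu and Zhao [3] combined this idea with policy iteration and deep Q networks, and trained the agent against a partner that searches for its weaknesses. Their reason for seeking the equilibrium is safety against an adapting opponent. However, their convergence theorem concerns the limit and needs every action of the opponent to be tried. It leaves open what an agent must lose to a hostile opponent *while* it learns.

This loss is measured by the Nash regret, the shortfall of reward from the minimax value. Optimistic methods learn against arbitrary opponents [4], and regret of order $\sqrt T$, up to logarithms, is known in several settings [5]–[7]. For a single agent much more is known. The exact coefficient of $\log T$ was found for bandits by Lai and Robbins [8], and for classes of controlled Markov chains in [9] and [10].

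For games, logarithmic bounds have been obtained in the turn-based case [11] and for the pure maximin benchmark [12]. Mixed equilibria are harder because there is no gap between the right and a slightly wrong probability. Maiti *et al.* [13] showed that playing the equilibrium of an empirical or optimistic matrix costs $\Omega(\sqrt T)$. By reacting to the opponent's actions, they obtained polylogarithmic regret with full feedback and in $2\times2$ bandit games. Zhang [14] extended the bandit result to all finite matrix games. These last two works have no state dynamics.

In this article, we find the optimal coefficient for almost every TZMG on an arbitrary transition graph. Two effects of the dynamics shape the answer. First, the opponent controls what can be learned in states that equilibrium play never visits, and it may give up reward there to hide information. Second, an outcome at one state moves the equilibrium at its predecessors, so the mixed strategies of all states must be learned together.

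Several ideas are borrowed. Unknown actions are treated as in R-max [4]. The change of measure comes from [8] and [10], and online learning over alternative models from [15]. Using the opponent's actions as feedback follows [13] and [14]. Our opponent is modeled on Kyle's informed trader [16].

Section II gives the setting, and Section III states the result. Sections IV and V prove the lower and upper bounds. Section VI gives examples, and Section VII concludes.

## II. Preliminary

### A. Game and Regret

States and actions are finite, and action sets may depend on the state. Let $Z$ be the set of triples $z=(s,a,o)$ of state, own action, and opponent action. Each triple has a known nonempty set $S_z$ of successors. Playing $z$ produces an outcome $\omega=(r,s')\in\{0,1\}\times S_z$ with unknown law $\theta_z$, mean reward $R(z)$, and successor law $P_z$. Let $\Theta$ contain all $\theta=(\theta_z)$ with positive entries. "Almost every" refers to Lebesgue measure on $\Theta$.

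After each outcome, the game restarts at a state $\bar s$ with probability $1-\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Both players see the history $\mathcal F_t$ of states, actions, and outcomes before acting at time $t$. The opponent knows $\theta$ and the learner's rule, but not its current action. The horizon $T$ may be known. By Kuhn's theorem, we may identify the learner with the conditional laws of $a_t$ given $\mathcal F_t$.

For a bonus $b\in[0,\infty)^Z$ and a set $\mathcal U\subset Z$, the game $(\theta,b,\mathcal U)$ is defined by

$$Q(z)=\begin{cases}R(z)+b(z)+\gamma P_zV,&z\notin\mathcal U\\ H+b(z),&z\in\mathcal U\end{cases}\qquad V(s)=\operatorname{val}Q(s,\cdot,\cdot).\tag{1}$$

These equations have a unique solution [1]. Write $g(\theta,b,\mathcal U)=(1-\gamma)V(\bar s)$, omitting zero or empty arguments. The original game has $Q^*<H$, $V^*$, and $g^*=g(\theta)$.

*Definition 1 (Regret):* $\operatorname{Reg}_T(\theta)$ is the maximum over opponents of $\mathbb E\sum_{t=1}^T(g^*-r_t)$.

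For any function $F$ of the state,

$$\mathbb E[(1-\gamma)F(\bar s)-r_t+F(s_t)-F(s_{t+1})\mid\mathcal F_t,z_t]=F(s_t)-R(z_t)-\gamma P_{z_t}F.\tag{2}$$

Summing (2) between stopping times is called *using $F$ as potential*. Below, $C$ and $\kappa$ are positive constants that may depend on the game and change between lines.

### B. Generic Games

A game is *regular* if each matrix $Q^*(s,\cdot,\cdot)$ has a unique pair $(\pi^*,\mu^*)$ of optimal strategies. We use the following facts about such matrices [17]. The supports $A_s,O_s$ have equal size, the equalizing equations on them are nonsingular, and all other actions are strictly worse. Such matrices form an open dense set, which is semialgebraic and so has null complement. By the implicit function theorem, near a regular game the supports are constant and $V^*,\pi^*,\mu^*$ are smooth.

A set $Z'\subset Z$ is *closed* if it consists of one nonempty rectangle of actions at each state of a set that contains $\bar s$ and all successors of $Z'$. The game restricted to $Z'$ has value $g_{Z'}(\theta)$. The *path* $Z^*$ is the closed set of triples reached from $\bar s$ under $(\pi^*,\mu^*)$. Let $S^*$ be its states and $\nu$ the stationary law of this play. The gradient of $g$ with respect to $b$ is $\nu$.

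Let $\mathcal T_s$ be the vectors on $A_s$ with sum zero, and put $\mathcal T=\bigoplus_{s\in S^*}\mathcal T_s$ and $m=\dim\mathcal T$. For $o\in O_s$, let $h_{s,o}$ be the projection of $Q^*(s,\cdot,o)$ on $\mathcal T_s$. Every distribution $x$ on $A_s$ satisfies

$$V^*(s)-\sum_ax(a)Q^*(s,a,o)=\langle\pi^*_s-x,h_{s,o}\rangle.\tag{3}$$

By nonsingularity, the $h_{s,o}$ span $\mathcal T_s$, and their only linear relation is $\sum_o\mu^*(o|s)h_{s,o}=0$.

A game is *pinned* when the actions at each $s\in S^*$ are restricted to $A_s\times O_s$. An *exit* is a pair $(s,a)$ with $s\in S^*$ and $a\notin A_s$. Its gain under a model $\theta'$, bonus $b$, and continuation value $F$ is

$$\Delta(\theta',b,F)=\sum_o\mu^*(o|s)\,[R'+b+\gamma P'F](s,a,o)-V^*(s).$$

*Definition 2 (Generic Game):* The game $\theta$ is generic if the following hold.

1) Every game obtained by restricting action sets is regular.
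2) Pin the game, restrict the actions at other states in any way, and take $b=0$ and any $\mathcal U$ disjoint from $Z^*$. With $Q$ computed by (1) from the resulting $V$, no exit has $\sum_o\mu^*(o|s)Q(s,a,o)=V^*(s)$.

*Lemma 1:* Almost every $\theta$ is generic.

*Proof:* Fix the transitions and vary the mean rewards. The map $Q\mapsto R=Q-\gamma P\operatorname{val}Q$ is Lipschitz and so preserves null sets. This gives 1).

For 2), fix the path and the other finitely many choices. Then $V$, and $\mu^*,V^*$ on $S^*$, do not depend on the rewards of the exit. If some $(s,a,o)$ with $o\in O_s$ lies outside $\mathcal U$, equality determines its mean reward. Otherwise, the left side is $H>V^*(s)$. ■

*Lemma 2:* Let $\theta$ be generic and $g(\theta,b,\mathcal U)=g^*$. Then $b=0$ on $Z^*$ and $\mathcal U\cap Z^*=\emptyset$. At each $s\in S^*$, we have $V(s)=V^*(s)$, and $\mu^*$ is the opponent's only optimal strategy. If $b=0$, then $\pi^*$ is the learner's only optimal strategy there.

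*Proof:* We have $Q\ge Q^*$. If $V(s)=V^*(s)$, any optimal opponent strategy for $Q(s)$ is optimal for $Q^*(s)$ and so equals $\mu^*$. Playing $\pi^*$ against it gives $Q=Q^*$ on $A_s\times O_s$. These triples therefore avoid $\mathcal U$, carry no bonus, and have $V=V^*$ at their successors. Induct from $\bar s$. If $b=0$, Definition 2 makes every exit strictly worse, and the equalizing equations determine $\pi^*$. ■

## III. Optimal Regret Constant

### A. Cost of Exploration

Let $\mathrm{KL}(\theta\|\theta')$ be the vector of divergences $\mathrm{KL}(\theta_z\|\theta'_z)$. Let $\mathrm{Alt}(\theta)$ contain the $\theta'\in\Theta$ that agree with $\theta$ on $Z^*$ and have $g(\theta')>g^*$. Define, over finite and possibly empty families,

$$c_{\rm exp}=\sup\Big\{\sum_i\lambda_i:\ \lambda_i>0,\ \theta_i\in\mathrm{Alt}(\theta),\ g\Big(\theta,\sum_i\lambda_i\mathrm{KL}(\theta\|\theta_i)\Big)=g^*\Big\}.\tag{4}$$

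Here the learner is paid $\lambda_i$ per unit of evidence against $\theta_i$. The constant is the largest total price at which the opponent can still hold it to $g^*$.

We need two robust forms of (4). Put

$$\mathcal B(Z')=\{\theta'\in\Theta:g(\theta')>g_{Z'}(\theta')\},\qquad k_\iota(p,q)=\mathrm{KL}(p\,\|\,(1-\iota)q+\iota p).$$

We apply $k_\iota$ to each triple. It lies in $[0,\log(1/\iota)]$ and increases to KL as $\iota\downarrow0$.

*Lemma 3:* For generic $\theta$, we have $c_{\rm exp}<\infty$, and the following hold.

1) If $c<c_{\rm exp}$, some family in (4) has $\sum\lambda_i>c$ and admits a stationary $\mu$, equal to $\mu^*$ on $S^*$, for which every exit has $\Delta(\theta,b,F)<0$. Here $b=\sum\lambda_i\mathrm{KL}(\theta\|\theta_i)$, and $F$ is the best-response value against $\mu$ in the pinned game with bonus $b$.
2) If $c>c_{\rm exp}$, there are $\iota,\kappa>0$ such that $g(\theta,c\sum_iw_ik_\iota(\theta,\theta_i))\ge g^*+\kappa$ for every finitely supported distribution $w$ on $\mathcal B(Z^*)$.

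The proof is in the Appendix.

### B. Cost of Randomization

Draw $z\sim\nu$ and $\omega\sim\theta_z$. A smooth function $f$ of the game restricted to $Z^*$ has influence function

$$f^\sharp(z,\omega)=\nu(z)^{-1}\,\partial_{\theta_z}f(\theta)[\delta_\omega-\theta_z].$$

Put $\bar h(\theta')=\sum_{s,o}\nu(s,o)h_{s,o}(\theta')$, with $\nu$ held fixed, and

$$\psi=(\pi^*)^\sharp,\qquad\chi=h_{s,o}+\bar h^\sharp.$$

These centered random vectors are the noise in estimating the equilibrium and in estimating the payoff gradient offered by the opponent. Define

$$c_{\rm mix}=\text{sum of the positive eigenvalues of }\ \frac12\begin{pmatrix}\mathbb E\chi\psi^\top&\mathbb E\chi\chi^\top\\ \mathbb E\psi\psi^\top&\mathbb E\psi\chi^\top\end{pmatrix}.\tag{5}$$

Let $\mathcal H\subset L^2$ be the span of the coordinates of $\psi$ and $\chi$.

*Lemma 4:* There are a matrix $D$, continuous in $\theta$, with $W=D+D^\top\succ0$, and a linear map $u\mapsto\phi^u$ from $\mathcal T$ to $\mathcal H$ with $\mathbb E\psi\phi^u=u$ and $\mathbb E\chi\phi^u=Du$. With $u^\top Ju=\mathbb E(\phi^u)^2$ and $\zeta^*=\chi+D^\top\psi$,

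$$c_{\rm mix}=\tfrac12\operatorname{tr}(WJ^{-1})=\tfrac12\mathbb E\,\zeta^{*\top}W^{-1}\zeta^*.\tag{6}$$

*Proof:* Suppose $\langle u,\psi\rangle+\langle v,\chi\rangle=0$. Conditioning on $z$ gives $v=0$. The derivative of $\pi^*$ is onto, since the rewards can move $Q^*$ in any direction and adding constants to its columns moves $\pi^*$ in any direction. Hence $u=0$.

Thus $\Psi\phi=\mathbb E\psi\phi$ and $X\phi=\mathbb E\chi\phi$ identify $\mathcal H$ with $\mathcal T^2$. The quadratic form $\langle\Psi\phi,X\phi\rangle$ has signature $(m,m)$, and its eigenvalues are those in (5). Let $\mathcal H_\pm$ be its positive and negative spectral subspaces. On each, $\Psi$ is bijective, so $X=D_\pm\Psi$ there. The subspaces are orthogonal for the form, which gives $D_-=-D_+^\top$.

Take $D=D_+$, and take $\phi^u\in\mathcal H_+$ with $\Psi\phi^u=u$. Let $\Psi_+$ be $\Psi$ composed with projection on $\mathcal H_+$. Then $J^{-1}=\Psi_+\Psi_+^*$ and $c_{\rm mix}=\operatorname{tr}(\Psi_+^*D\Psi_+)$. Also, $X+D^\top\Psi=W\Psi_+$, so $\zeta^*$ has covariance $WJ^{-1}W$. This proves (6). Continuity holds because no eigenvalue is zero. ■

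In particular, $c_{\rm mix}>0$ exactly when the equilibrium randomizes somewhere on its path.

### C. Main Result

*Theorem 1:* Fix the transition graph and $\gamma$, and put $c(\theta)=c_{\rm exp}+c_{\rm mix}$.

1) Suppose that, for almost every $\theta$, a learner has $\operatorname{Reg}_T(\theta)=O(T^\alpha)$ for all $\alpha>0$. Then, for almost every $\theta$,
$$\limsup_{T\to\infty}\operatorname{Reg}_T(\theta)/\log T\ge c(\theta).$$
2) Algorithm 2 below, which uses only $T$, $\gamma$, and the graph, satisfies at every generic $\theta$
$$\limsup_{T\to\infty}\operatorname{Reg}_T(\theta)/\log T\le c(\theta).$$

## IV. The Worst Opponent

*Proof of Theorem 1, part 1:* Fix a generic $\theta_0$ and $q<c(\theta_0)$. We show that a small ball around $\theta_0$ contains no set $E$ of positive measure on which $\operatorname{Reg}_T\le q\log T$ for all $T\ge T_0$. Countably many such balls cover $\{c>q\}$, so taking rational $q$ proves the claim.

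### A. Construction

Apply Lemma 3 at $\theta_0$ with $\sum\lambda_i+c_{\rm mix}>q$. Add a small positive constant to $b$ off $Z^*$, keeping all exit gains negative. Let $\theta_i(\theta)$ equal $\theta$ on $Z^*$ and $\theta_i$ elsewhere. By Fubini's theorem, after a small perturbation of $\theta_i$, the learner has subpolynomial regret at $\theta_i(\theta)$ for almost every $\theta$. Remove the exceptions from $E$.

Take a small $\eta$ and a ball of radius $\delta\le\eta^2$. Constants do not depend on $\eta$ or $\delta$. Throughout the ball,

$$b\ge\sum_i\lambda_i\mathrm{KL}(\theta\|\theta_i(\theta)),\qquad g(\theta_i(\theta))\ge g(\theta)+\kappa.$$

Let $F_\theta$ be the pinned best-response value with bonus $b$, against $\mu^*(\theta)$ on $S^*$ and $\mu$ elsewhere. It equals the true value on $S^*$, and its exit gains are at most $-\kappa$.

Take $D,J,\nu$ at $\theta_0$. Write $\phi^u=\phi_1^u(s,o)+\phi_2^u(z,\omega)$, where the two terms are centered given $s$ and given $z$, respectively. The directions $\dot\theta_z=\theta_{0,z}\phi_2^u$ form an $m$-dimensional plane, along which $\pi^*$ has derivative $u$. Some translate of the plane meets $E$ in positive measure. Parametrize this slice by $u=\pi^*(\theta)$, and let $p$ be the uniform prior on its intersection with $E$. If $m=0$, the slice is one point of $E$.

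Let $\hat u_t$ and $\Sigma_t$ be the posterior mean and covariance given $\mathcal F_t$. They are defined recursively together with the following opponent.

Off $S^*$, it plays $\mu$. At $s\in S^*$, let $x_t$ be the learner's action law conditioned on $A_s$, chosen arbitrarily if undefined. The opponent plays the unique distribution $y_t$ on $O_s$ with

$$\sum_oy_t(o)h_{s,o}(\theta)=\nu(s)^{-1}[D(u-\hat u_t)]_s+\eta(\hat u_{t,s}-x_t).\tag{7}$$

The right side is $O(\eta)$, so $y_t=\mu^*+O(\eta)$.

Differentiate (7) in $u$ and compare with $D\dot u=\mathbb E\chi\phi^{\dot u}$. This gives $\dot y_t=\mu^*\phi_1^{\dot u}+O(\eta\|\dot u\|)$. Hence the score of one step on $Z^*$ is $\phi^{\dot u}+O(\eta\|\dot u\|)$.

Using $F_\theta$ as potential,

$$\operatorname{Reg}_T(\theta)\ge\mathbb E_\theta\sum_tb(z_t)+\mathbb E_\theta\sum_tG_t-C,\tag{8}$$

where $G_t=F_\theta(s_t)-[R+b+\gamma PF_\theta](z_t)$. We bound the two sums separately.

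### B. Exploration Term

Fix $\theta$ in the support set of $p$. Let $\mathcal A$ be the event that fewer than $\log^2T$ steps lie outside $Z^*$. If $\mathbb P_\theta(\mathcal A^c)\ge(\log T)^{-1/2}$, the first sum is at least $\kappa\log^{3/2}T$.

Otherwise, consider the game $\theta'=\theta_i(\theta)$. Let its opponent imitate the opponent of $\theta$ until $\mathcal A$ fails, and play optimally afterward. Before the switch, use $V^*(\theta)$ as potential. By (3) and (7), the learner earns at most $g(\theta)+C\eta$ per step in expectation, plus $C\log^2T$ in total. After the switch, it earns at most $g(\theta')$ per step, plus $C$. For small $\eta$,

$$\operatorname{Reg}_T(\theta')\ge\tfrac\kappa2T\,\mathbb P_{\theta'}(\mathcal A)-C\log^2T.$$

Thus $\mathbb P_{\theta'}(\mathcal A)\le T^{-1+o(1)}$. This probability is unchanged if the opponent never switches. The chain rule and data processing give

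$$\mathbb E_\theta\sum_t\mathrm{KL}(\theta_{z_t}\|\theta'_{z_t})\ge\mathbb P_\theta(\mathcal A)\log\frac1{\mathbb P_{\theta'}(\mathcal A)}-\log2\ge(1-o(1))\log T.$$

By Fatou's lemma, the prior average of the first sum in (8) is at least $(\sum\lambda_i-o(1))\log T$.

### C. Randomization Term

Expectations now include the prior. At $s_t\in S^*$, let $d_t$ be $\|\hat u_{t,s_t}-x_t\|^2$ plus the learner's probability of taking an exit. Elsewhere put $d_t=1$. Let $\Pi_s$ project on $\mathcal T_s$.

Insert (7) into (3). The cross terms have posterior mean zero, and exits cost a constant, so on $S^*$

$$\mathbb E[G_t|\mathcal F_t]\ge\nu(s_t)^{-1}\operatorname{tr}(\Pi_{s_t}D\Sigma_t)+\eta d_t.\tag{9}$$

Off $S^*$, the left side is nonnegative. Every departure from $S^*$ requires an exit and lasts at most $H$ steps in expectation.

Let $P_0$ be the equilibrium state kernel at $\theta_0$, including restarts. Solve the Poisson equation $Y-P_0Y=\nu(s)^{-1}\Pi_sD-D$ on $S^*$, and put $Y=0$ elsewhere. The actual kernel differs from $P_0$ by $O(\eta+\sqrt{d_t})$. One-step likelihood ratios on the slice are $1+O(\delta)$, so

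$$(1-C\delta)\Sigma_t\preceq\Sigma_{t+1}\preceq(1+C\delta)\Sigma_t.$$

The trace term in (9), taken as zero off $S^*$, therefore equals

$$\operatorname{tr}(D\Sigma_t)+\operatorname{tr}(Y(s_t)\Sigma_t)-\mathbb E[\operatorname{tr}(Y(s_{t+1})\Sigma_{t+1})|\mathcal F_t]+O\big((\eta+\sqrt{d_t})\operatorname{tr}\Sigma_t\big).$$

Since $\operatorname{tr}\Sigma_t\le C\delta^2$, we have $\sqrt{d_t}\operatorname{tr}\Sigma_t\le\delta\operatorname{tr}\Sigma_t+C\delta d_t$. Summation gives

$$\mathbb E\sum_tG_t\ge\frac{1-C\eta}2\sum_t\mathbb E\operatorname{tr}(W\Sigma_t)+\frac\eta C\sum_t\mathbb Ed_t-C.\tag{10}$$

If $\sum\mathbb Ed_t>\log^2T$ or $m=0$, this suffices. Otherwise, let $\mathcal I_t(u)\preceq CtI$ be the Fisher information in $\mathcal F_t$. For $t\ge\log^3T$, we have $\sum_{j<t}\mathbb E\sqrt{d_j}=o(t)$. By the Poisson equation, the expected frequencies of triples are then $\nu+O(\eta)+o(1)$. The score formula yields

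$$\int\mathcal I_t\,dp\preceq t\,(J+C\eta I+o(1)I).$$

We use the van Trees inequality [18]. For a smooth likelihood and a smooth compactly supported prior with finite information, the error matrix of any estimator is at least the inverse of the sum of the mean Fisher information and the prior information.

Our prior need not be smooth, so let $f$ be a smooth density supported in a ball of radius $\sigma=(\eta t)^{-1/2}$, with information at most $C\eta tI$. Apply the inequality to each prior $f(\cdot-u_1)$ and to the projection of $\hat u_t$, in the $W$ norm, on the corresponding ball. Average over $u_1\sim p$ and use convexity of the inverse:

$$\mathbb E_{p*f}\min\{\|\hat u_t-u\|_W^2,C\sigma^2\}\ge\operatorname{tr}\Big[W\Big(\int\mathcal I_t\,d(p*f)+C\eta tI\Big)^{-1}\Big].$$

Since $\|p*f-p\|_1\to0$, replacing $p*f$ by $p$ changes the left side by $o(1/t)$ and the information by $o(t)$, uniformly in $T$. Hence

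$$\mathbb E\operatorname{tr}(W\Sigma_t)\ge(1-C\eta-o(1))\operatorname{tr}(WJ^{-1})/t.$$

By (6), (8), and (10), the prior average of $\operatorname{Reg}_T/\log T$ has lower limit at least $\sum\lambda_i+c_{\rm mix}-C\eta$. For small $\eta$ this exceeds $q$, contradicting the choice of $E$. ■

## V. Asymptotically Optimal Online Learning

Put $\Lambda=\log T$ and, ignoring integer rounding,

$$\eta=\Lambda^{-0.01},\quad L_1=\Lambda^{0.9},\quad L_2=\Lambda^{1.1},\quad T_2=\Lambda^{1.15},\quad T_1=\Lambda^{1.35}.$$

Let $N_z$ be the current counts and $\hat\theta$ the empirical model. If an instruction below is undefined, the learner plays uniformly. For the analysis, fix a generic $\theta$ and let $T$ be large.

The data are *good* while $\sqrt{N_z}\|\hat\theta_z-\theta_z\|\le\Lambda^{0.004}$ has always held. They are *sound* while the same has held with bound $C\sqrt\Lambda$ and, during the first $\Lambda^2$ steps,

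$$\sum_zN_z\mathrm{KL}(\hat\theta_z\|\theta_z)<\Lambda+\sqrt\Lambda.\tag{11}$$

By Hoeffding's maximal inequality on dyadic blocks, goodness fails with probability at most $\Lambda^{-100}$. By the method of types [19] and a union over counts, (11) fails with probability at most $\Lambda^Ce^{-\Lambda-\sqrt\Lambda}$. So soundness fails with probability $O(1/T)$. We stop all sums when it fails, at an expected cost of $O(1)$.

### A. Tracking the Mixed Equilibrium

The path $Z'$ of an equilibrium of $(\hat\theta,0,\mathcal U)$ is *eligible* if all its counts are at least $L_2$ and $\hat\theta$ restricted to it is regular. With sound data, the estimation error on $Z'$ is $O(\Lambda^{-0.05})=o(\eta^2)$. By genericity, the true restricted game then also has path $Z'$. In this subsection, $\pi^*,\nu,h,\psi,\chi,D$, and $c_{\rm mix}$ refer to the restricted game.

---

**Algorithm 1** Tracking on an Eligible Path $Z'$

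Set $x=\pi^*(\hat\theta)$, and let $\mathbb B$ be the ball of radius $\eta^2$ around it. Fix $\hat D=D(\hat\theta)$, $\hat W=\hat D+\hat D^\top$, and $\hat G=\hat D^\top+\eta I$.

**for** epochs $n=L_2,2L_2,4L_2,\dots$ **do**

1. Freeze $\vartheta=\hat\theta$. Set $m^1=m^2=0$, $(\rho_1,\ell_1)=(n^{-0.9},n^{0.2})$, and $(\rho_2,\ell_2)=(\eta,n)$.
2. **for** clock values $t=n,\dots,2n-1$ **do**
   - At a state of $Z'$, play $p_t=x+\rho_1m^1+\rho_2m^2$.
   - Observe $(z,\omega)$. If $z\notin Z'$, put $\hat h=\zeta=0$. Otherwise, put $\hat h=h_{s,o}(\vartheta)$ and
   $$\zeta=\chi_\vartheta(z,\omega)+\hat G\,[\pi^*(\vartheta)+\psi_\vartheta(z,\omega)-x].$$
   - Replace $x$ by the $\hat W$-projection of $x+\hat W^{-1}\zeta/(t+1)$ on $\mathbb B$.
   - Replace $m^i$ by $m^i+(\hat h-m^i)/\ell_i$ for $i=1,2$.

---

The short average $m^1$ charges the opponent for driving $x$ around loops. The long average $m^2$ charges it for withholding an action. Put $I_t=\mathbf 1\{z_t\notin Z'\}$, and let $h_t=h_{s_t,o_t}(\theta)$ on $Z'$ and $h_t=0$ elsewhere.

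*Lemma 5:* Let Algorithm 1 start on $Z'$ at a stopping time, on an event $\mathcal E$ known at that time, and run until another stopping time. Then

$$\mathbb E\,\mathbf 1_{\mathcal E}\sum\langle\pi^*-p_t,h_t\rangle\le(c_{\rm mix}+o(1))\Lambda\,\mathbb P(\mathcal E)+o(1)\,\mathbb E\,\mathbf 1_{\mathcal E}\sum I_t+o(1).$$

*Proof:* Consider one epoch, possibly cut short. Put $\xi=\|\vartheta-\theta\|$ on $Z'$, $e_t=x_t-\pi^*$, and $\Phi_t=\frac t2e_t^\top\hat We_t$. We have $\pi^*\in\mathbb B$ and $\|e_t\|\le2\eta^2$.

*Step 1 (Two identities):* Expanding $\|m^i_{t+1}\|^2$ and using $\|\hat h_t-h_t\|\le C\xi$ gives

$$\sum\rho_i\langle m^i_t,h_t\rangle\ge\Gamma_i-C\rho_i(n/\ell_i+n\xi^2),\qquad\Gamma_i=\frac{\rho_i}2\Big(\sum\|m_t^i\|^2+\ell_i\|m^i_{\rm end}\|^2\Big).\tag{12}$$

Since $\hat h_t=m_t^i+\ell_i(m^i_{t+1}-m_t^i)$, we also have $\Gamma_2\ge\eta\|\sum\hat h_t\|^2/(4n)$.

Let $\mathbf 1_z\in\mathbb R^{Z'}$ be the indicator vector of $z$. Solve the Poisson equation for $\mathbf 1_z-\nu$ under equilibrium play, and extend the solution $Y$ by zero. Averaged over $\pi^*$ only, its residual is a function of $(s,o)$ with $\mu^*$-mean zero. It therefore equals $\mathsf Ah_{s,o}$ for a fixed matrix $\mathsf A$. Thus

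$$\mathbf 1_{z_t}-\nu=\mathsf Ah_t+Y(s_t)-Y(s_{t+1})+M_t+O(\|p_t-\pi^*\|+I_t),\tag{13}$$

where $M_t$ is a bounded martingale difference.

*Step 2 (Accurate epochs):* Suppose $\xi\le n^{-0.49}$. Given the past and $z_t=z\in Z'$, the mean of $\zeta$ is $h_t-\hat Ge_t+\beta_z$. The bias $\beta_z$ is constant in the epoch and has size $O(\xi)$. The influence functions cancel its first-order part on average, so Taylor's theorem gives $\sum_z\nu(z)\beta_z=O(\xi^2)$.

Define the vector $K_t$ by

$$K_t(z)=\langle e_t,\beta_z\rangle+\mathbb E[\zeta^{*\top}W^{-1}\zeta^*\mid z]/(2t).$$

Projection does not increase $\Phi$, and $\frac12e^\top\hat We-e^\top\hat Ge=-\eta\|e\|^2$. Therefore, in conditional mean,

$$-\langle e_t,h_t\rangle\le\Phi_t-\Phi_{t+1}-\eta\|e_t\|^2+\langle K_t,\mathbf 1_{z_t}\rangle+o(1)(1/t+I_t).\tag{14}$$

By (6), $\langle K_t,\nu\rangle=c_{\rm mix}/t+O(\xi^2\|e_t\|)$. Also, $\|K_t\|\le C(\xi\|e_t\|+1/n)$, and the total variation of $K_t$ in the epoch is $O(\xi+1/n)$.

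Substitute $h_t=m_t^1+\ell_1(m^1_{t+1}-m^1_t)+O(\xi)$ in (13), and sum by parts. The expectation of $\sum\langle K_t,\mathbf 1_{z_t}-\nu\rangle$ is at most

$$C\,\mathbb E\sum(\xi\|e_t\|+1/n)\big(\|m_t^1\|+\xi+\|e_t\|+\eta\|m_t^2\|+I_t\big)+C\ell_1(\xi+1/n).$$

The main product satisfies

$$C(\xi\|e\|+1/n)\|m^1\|\le\frac\eta4\|e\|^2+\Big(\frac{C'\xi^2}\eta+\frac{\rho_1}4\Big)\|m^1\|^2+\frac{C'}{\rho_1n^2}.$$

We have $\xi^2/\eta=o(\rho_1)$ and $\xi=o(\eta)$. The quantities $n\xi^4/\eta$, $1/(\rho_1n)$, and $\ell_1(\xi+1/n)$ tend to zero. So Young's inequality bounds all error terms by

$$\eta\sum\|e_t\|^2+\Gamma_1+\Gamma_2/2+o(1)\Big(1+\sum I_t\Big).$$

Together with (12) and (14), the expected loss of the epoch is at most the expectation of

$$\Phi_{\rm start}-\Phi_{\rm end}+c_{\rm mix}\sum\frac1t+C\eta n\xi^2+o(1)\Big(1+\sum I_t\Big)-\Gamma_2/2.\tag{15}$$

In any epoch, accurate or not, (12) and $\|e_t\|\le2\eta^2$ give the cruder bound

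$$\Phi_{\rm start}-\Phi_{\rm end}+C\eta^2n-\Gamma_2/2.\tag{16}$$

*Step 3 (Summation):* Call an epoch *informed* if it starts with $N_z\ge\nu(z)n/4$ on $Z'$. The first epoch is informed. An informed epoch with good data is accurate and has $\eta n\xi^2=o(1)$. Good data also give an initial potential of $o(\Lambda)$.

With merely sound data, an informed epoch has $n\xi^2\le C\Lambda$, so it is accurate unless $n\le\Lambda^{51}$. The resulting extra costs have expectation $o(1)$.

For an uninformed epoch, use (16) and charge $C\eta^2n$ to the preceding epoch. There, some triple had less than half its frequency under $\nu$. By (13), at least one of $\|\sum\hat h_t\|$, $\sum I_t$, and $\|\sum M_t\|$ was at least $\kappa n$.

- In the first case, $\Gamma_2/2\ge\kappa'\eta n$ pays the charge.
- In the second, the charge is $o(1)\sum I_t$.
- The third has probability at most $Ce^{-n/C}$ by Azuma's inequality.

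Summing over the $O(\Lambda)$ epochs proves the lemma. ■

### B. Finding and Verifying the Path

---

**Algorithm 2** Online Minimax Learning

Let $\mathcal U=\{z:N_z<L_1\}$ in Stages 1–3 and $\mathcal U=\{z:N_z<L_2\}$ in Stage 4.

**Stage 1 (Search).** For $T_1$ steps, play the minimax policy of $(\hat\theta,b,\mathcal U)$ with $b(z)=\Lambda^{-0.15}\mathbf 1\{N_z<L_2\}$. Recompute it when a count reaches $L_1$ or $L_2$. Then let $Z'$ be the path of $(\hat\theta,0,\mathcal U)$. If it is not eligible, go to Stage 4.

**Stage 2 (Test).** Run exponential weights $w$ on a $1/\Lambda$-net of $\mathcal B(Z')$ of size $\Lambda^{O(1)}$. At the start of each block of $\ell=\Lambda^{0.1}$ steps, freeze $\hat\theta$ and $\mathcal U$, and proceed as follows.

1. If $\sum_zN_z\mathrm{KL}(\hat\theta_z\|\theta'_z)\ge\Lambda+\sqrt\Lambda$ for all $\theta'\in\mathcal B(Z')$, go to Stage 3. Otherwise, if this stage has lasted $T_2$ steps, go to Stage 4.
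2. Put $b=c\sum_iw_ik_\eta(\hat\theta,\theta_i)$ off $\mathcal U$ and $b=H\eta^{-2}$ on $\mathcal U$. Choose the least $c\in[0,1/\eta]$ with $g(\hat\theta,b,\mathcal U)\ge g_{Z'}(\hat\theta)+\eta$, or $c=1/\eta$ if there is none.
3. Play the minimax policy of this game during the block. Give $\theta_i$ the loss $\sum_{t:z_t\notin\mathcal U}k_\eta(\hat\theta_{z_t},\theta_{i,z_t})$.

**Stage 3 (Commit).** Run Algorithm 1 on $Z'$. At other states, play the minimax policy of $(\hat\theta,0,\mathcal U)$, recomputed when $\mathcal U$ changes. After $T_2$ steps outside $Z'$, go to Stage 4.

**Stage 4 (Fallback).** Initially and whenever $\mathcal U$ changes, solve $(\hat\theta,0,\mathcal U)$ and adopt its minimax policy. If its path is eligible, replace that policy on the path by a fresh run of Algorithm 1.

---

*Proof of Theorem 1, part 2:* Suppose that $\hat\theta$ is within $\delta$ of $\theta$ off $\mathcal U$. Put $B=C(1+\|b\|_\infty)$ and $\hat g=g(\hat\theta,b,\mathcal U)$. By contraction, $|\hat g-g(\theta,b,\mathcal U)|\le B\delta$. Using the estimated value as potential, a stretch of play with the minimax policy of this game has expected regret at most

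$$B+\mathbb E\sum\big[g^*-\hat g+B\delta+b(z_t)\mathbf 1\{z_t\notin\mathcal U\}+B\mathbf 1\{z_t\in\mathcal U\}\big].\tag{17}$$

With good data we may take $\delta=\Lambda^{-0.4}$. Stages 1 and 2, and the steps of Stage 3 outside $Z'$, number at most $\Lambda^2$. Loss of goodness changes their expected contributions by $o(1)$.

*Stage 1:* Call the situation *rich* if $g(\theta,0,\mathcal U)>g^*$ or some count on $Z^*$ is below $L_2$. There are finitely many sets $\mathcal U$, and the gradient of $g$ is $\nu$. Hence, in a rich situation, $g(\theta,b,\mathcal U)\ge g^*+\kappa\Lambda^{-0.15}$.

If the stage ends rich, it was rich throughout. The quantities $\delta T_1$, $L_1$, and $\Lambda^{-0.15}L_2$ are $o(\Lambda)$. So (17) bounds the regret of the stage by

$$o(\Lambda)-\kappa\Lambda^{1.2}\,\mathbb P(\text{it ends rich}).\tag{18}$$

Let $\mathcal E$ be the event that it ends with good data and not rich. On $\mathcal E$, Lemma 2 and the stability of supports show that $Z'=Z^*$ is eligible.

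*Stage 2 on $\mathcal E$:* Fix $c'>c_{\rm exp}$. The function $k_\eta$ is $C/\eta$-Lipschitz when its first argument is near $\theta$. The payoff on $\mathcal U$ dominates all values of a game with bonus at most $\eta^{-2}$. Therefore, by Lemma 3, the choice $c=c'$ gives an estimated value of at least $g^*+\kappa-o(1)$. So the algorithm always finds some $c\le c'$.

At the start of the last block played, some $\theta'$ had not been rejected. The cumulative loss of its nearest net point is at most

$$\Lambda+\sqrt\Lambda+CT_2\delta/\eta+\ell\log(1/\eta)=(1+o(1))\Lambda.$$

Exponential weights with $N$ experts, $K$ rounds, and losses in $[0,M]$ exceeds the smallest total loss by at most $M\sqrt{K\log N}$ [20]. Here this is $o(\Lambda)$. So the bonus collected off $\mathcal U$ is at most $(c'+o(1))\Lambda$.

We have $B=O(\eta^{-2})$, $B(\delta+1/\ell)=o(\eta)$, and $BL_1=o(\Lambda)$. By (17), the stage contributes at most

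$$(c'+o(1))\Lambda-\tfrac\eta2\,\mathbb E[\mathbf 1_{\mathcal E}\cdot\text{length of Stage 2}].\tag{19}$$

*Stage 3 on $\mathcal E$:* As $\mathcal U$ shrinks, $g(\theta,0,\mathcal U)=g^*$ remains true. Use the value of this game as potential. It changes at most $|Z|$ times, and visits to $\mathcal U$ cost $O(L_1)$. By Lemma 2 and (3), the remaining cost of a step is

- $\langle\pi^*-p_t,h_t\rangle$ on $Z^*$;
- at most $-\kappa$ if $s_t\in S^*$ and $o_t\notin O_{s_t}$;
- at most $o(1)$ if $s_t\notin S^*$.

Every departure from $S^*$ requires a step of the second kind and lasts at most $H$ steps in expectation. Lemma 5 bounds the contribution by

$$(c_{\rm mix}+o(1))\Lambda-\kappa\,\mathbb E\,\mathbf 1_{\mathcal E}\sum I_t.\tag{20}$$

*Stages 2 and 3 off $\mathcal E$:* Stage 2 costs $O(T_2)$. If the test passes, (11) gives $\theta\notin\mathcal B(Z')$, that is, $g_{Z'}(\theta)\ge g^*$. Use the value of the restricted game as potential and apply Lemma 5. The two stages contribute at most $CT_2\mathbb P(\mathcal E^c)+o(1)$.

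*Stage 4:* There are at most $|Z|+1$ phases, and soundness gives $\delta=o(1)$. Visits to $\mathcal U$ cost $O(L_2)$. In a phase with $g(\theta,0,\mathcal U)>g^*$, the learner plays within $o(1)$ of the estimated minimax policy, so (17) has negative drift. In any other phase, the argument for (20) gives $O(\Lambda)$. The stage contributes at most $CL_2\mathbb P(\text{it is entered})+o(1)$.

It remains to add the stages. Off $\mathcal E$, all later costs are paid, up to $o(1)$, by (18), since $T_2=o(\Lambda^{1.2})$. On $\mathcal E$, Stage 4 is entered only after $T_2$ testing steps or $T_2$ steps outside the path. Its cost is then paid by (19) or (20), since $L_2=o(\eta T_2)$.

The total is at most $(c'+c_{\rm mix}+o(1))\Lambda$, uniformly over opponents. Let $c'\downarrow c_{\rm exp}$. ■

## VI. Examples

### A. An Opponent That Hides Its Best Move

At $\bar s$, the learner either stays or enters a second state, with mean reward $1/2$ in both cases. At the second state, the opponent chooses a mean reward $1/2-d_1$ or $1/2-d_2$, where $0<d_2<d_1<1/2$. Play then returns to $\bar s$. Staying is optimal, so $c_{\rm mix}=0$.

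A bonus off the path leaves the value unchanged exactly when $b_{\rm enter}+\gamma b_j\le\gamma d_j$ for some $j$. Let kl be the Bernoulli divergence. Then (4) gives $c_{\rm exp}=\max_j\gamma d_j/\kappa_j$, where

$$\kappa_j=\inf_{\alpha+\gamma\beta>\gamma d_j}\Big\{\mathrm{kl}(\tfrac12,\tfrac12+\alpha)+\gamma\,\mathrm{kl}(\tfrac12-d_j,\tfrac12-d_j+\beta)\Big\}.$$

As $d_2\to0$, we get $c_{\rm exp}\sim(1+\gamma)/(2\gamma d_2)$. A partner that minimizes the Q value, as in [3], prefers the first move. With only that move available, the constant is $\gamma d_1/\kappa_1$. The opponent can thus raise the cost of learning by an unbounded factor by playing a weaker move.

### B. Noisy Matching Pennies

With one state and mean rewards $\begin{pmatrix}p&1-p\\1-p&p\end{pmatrix}$, where $1/2<p<1$, all triples are on the path and $c_{\rm exp}=0$. Direct differentiation gives $\mathbb E\psi^2=2p(1-p)/(2p-1)^2$, $\mathbb E\chi^2=1/2$, and $\mathbb E\psi\chi=0$. Hence

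$$c_{\rm mix}=\frac{\sqrt{p(1-p)}}{2(2p-1)}.$$

## VII. Conclusion

For almost every TZMG, the optimal logarithmic regret against an informed opponent is the sum of the exploration constant (4) and the randomization constant (5). One opponent imposes both costs, and one algorithm attains their sum.

The result is asymptotic. It assumes binary rewards, public outcomes, and a known horizon, and it excludes a null set of games with ties. We make no claim of computational efficiency or of a useful bound at moderate $T$. Attaining the constant with a model-free method, such as a minimax Q network, remains open.

## Appendix

*Proof of Lemma 3:* For a model $\theta'$ that agrees with $\theta$ on $Z^*$, let $F_{\theta'}$ be its pinned value. Call $b\in[0,\infty]^Z$ *deniable* if $g(\theta,b')=g^*$ for every finite bonus $b'\le b$. By Lemma 2, such a $b$ vanishes on $Z^*$.

*Step 1: If $\theta'$ agrees with $\theta$ on $Z^*$ and lies in the closure of $\mathcal B(Z^*)$, some exit has $\Delta(\theta',0,F_{\theta'})\ge0$.*

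Otherwise all exits are strictly worse, and this persists in nearby models with their own pinned equilibria. In those models, the opponent's pinned optimal policy holds the learner to $g_{Z^*}$. So none of them belongs to $\mathcal B(Z^*)$.

*Step 2: If $\theta'\in\Theta$ agrees with $\theta$ on $Z^*$ and some exit has $\Delta(\theta',0,F_{\theta'})>0$, there is $\theta''\in\mathrm{Alt}(\theta)$ with $\theta''_z\in\{\theta_z,\theta'_z\}$ for all $z$.*

Solve (1) with the better of the two laws at each triple, and let $\theta''$ select the maximizers. Its value $V''$ is also the value of $\theta$ with a nonnegative bonus. Suppose that $g(\theta'')=g^*$. By Lemma 2, $V''=V^*$ on $S^*$, and $\mu^*$ is optimal there. Monotonicity then gives $V''\ge F_{\theta'}$, so the exit beats $\mu^*$. This is a contradiction.

*Step 3: A deniable bonus has slack after scaling.*

As $M\to\infty$, the values for bonus $\min(b,M)$ increase to some $V^\infty$, equal to $V^*$ on $S^*$. Along a subsequence, optimal opponent policies converge to some $\mu^\infty$, equal to $\mu^*$ on $S^*$. Where $V^\infty(s)<\infty$, every $a$ satisfies

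$$\sum_{o:\,\mu^\infty(o|s)>0}\mu^\infty(o|s)[R+b+\gamma PV^\infty](s,a,o)\le V^\infty(s).$$

The triples occurring here form a closed set $Z_f$ on which $b$ is finite. It contains $Z^*$ and all exit triples with $o\in O_s$.

Let $F^\tau$ be the pinned value on $Z_f$ with bonus $\tau b$, and put $\Delta^\tau=\Delta(\theta,\tau b,F^\tau)$. Since $F^1\le V^\infty$, we have $\Delta^\tau\le\Delta^1\le0$. We claim that $\Delta^\tau<0$ for $\tau<1$.

Otherwise, some exit has $\Delta^\tau=\Delta^1=0$. After that exit, let the learner play optimally for $\tau b$ and the opponent for $b$. The return is at least $V^*(s)$ with bonus $\tau b$ and at most $V^*(s)$ with bonus $b$. So no bonus is ever collected. Restrict the actions to the supports of these two policies. On the states reached, the value of this game without bonus lies between $F^\tau$ and $F^1$. Its exit gain is therefore zero, contradicting Definition 2.

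*Step 4: Suppose that the $\theta_i$ lie in the closure of $\mathcal B(Z^*)$ and $b=\sum\lambda_i\mathrm{KL}(\theta\|\theta_i)$ is deniable, with all $\lambda_i>0$. Then, for each $\tau\in(0,1)$, a family as in part 1) exists with mass $\tau\sum\lambda_i$.*

Each $\theta_i$ agrees with $\theta$ on $Z^*$ and has an exit as in Step 1. The divergences on the triples of that exit with $o\in O_s$ are finite, so $\theta_i$ has positive entries there. Raise their reward probabilities slightly, making the gain positive. Then move $\theta_i$ into $\Theta$ by a still smaller change off $Z^*$, and apply Step 2.

With weights $\tau\lambda_i$, the new bonus is finite and exceeds $\tau b$ on $Z_f$ by arbitrarily little. Let $\mu$ be optimal for $F^\tau$ and arbitrary at other states. It keeps play inside $Z_f$, and by Step 3 all exit gains remain negative. Thus $\mu$ holds the learner to $g^*$, and the family is admissible in (4).

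Step 4 proves part 1). When $c<0$, use the empty family and $\mu^*$.

*Step 5: Compactness.*

Suppose that part 2) fails at $c$. Take violating distributions for $\iota=\kappa=1/n$. By Carathéodory's theorem, they may be chosen with at most $|Z|+1$ atoms. Pass to limits $\theta_i,w_i$, and discard zero weights. By monotonicity in $\iota$ and continuity, $g(\theta,c\sum w_ik_\iota(\theta,\theta_i))=g^*$ for every $\iota$. Hence $c\sum w_i\mathrm{KL}(\theta\|\theta_i)$ is deniable, and Step 4 gives $c\le c_{\rm exp}$. This proves part 2).

Finally, suppose that $c_{\rm exp}=\infty$. The same limit, taken over normalized families of growing mass, makes $c\sum w_i\mathrm{KL}(\theta\|\theta_i)$ deniable for all $c$. So the bonus that is infinite where $\theta_1\ne\theta$ and zero elsewhere is deniable. In Step 3 we then have $\theta_1=\theta$ on $Z_f$. Restricting the opponent can only raise values, so $F^\tau\ge F_{\theta_1}$ there. Step 1 gives an exit with $\Delta^\tau\ge0$, a contradiction. ■
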